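# The efficient frontier of market making in regenerative limit order books

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run trade-off between profit and inventory for a market maker who trades one asset with limit and market orders. The book may involve queues, a random spread, signals and adverse selection. We assume that it regenerates, and that inventory moves within a cycle satisfy a Bernstein moment condition at some scale $\ell$.

Up to a closure of the control set, we reduce the problem to a one-dimensional Brownian one. The reduction loses no profit and changes the root mean square inventory by at most $C\ell$, with $C$ universal. When the risk-neutral problem has no ties, the efficient frontier is given near maximal profit by a generalized Fisher information computed from that problem alone. If moreover the risk-neutral value, as a function of a shadow price, is flat or quadratic at its minimum, it is asymptotically efficient to trade risk-neutrally around a price shifted linearly with the inventory.

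In the symmetric Guilbaud–Pham model with a constant clock and no ties, the frontier is an explicit hyperbola up to a bounded error: a profit shortfall $\Delta$ requires an inventory of order $\Delta^{-1}$. In a price/time priority model with observed, continuously distributed queue sizes, the order is $\Delta^{-1/2}$.

## 1 Introduction

A market maker in a limit order book faces two problems at once. The first is execution: whether to join a queue, improve the best quote, cancel, or cross the spread. The second is inventory: how much profit to give up in order to keep her position small. The first involves the whole state of the book, and the second a single number. One would like to solve them separately.

When quotes vary continuously and fills are Poisson, Avellaneda and Stoikov [3] proposed quoting around a reservation price that is linear in the inventory. Closed-form approximations of the optimal quotes were derived in [9, 8]. Guilbaud and Pham [10] introduced the tick, a Markov spread, quote improvement and market orders. They computed an efficient frontier numerically, and asked how price/time priority bears on execution risk. Later work includes expansions for small risk aversion at a fixed horizon [7], small-spread asymptotics [12], and a numerical treatment of a full first-in-first-out book [2]. The closest proposal to ours is the heuristic of Baldacci, Benveniste and Ritter [4], which passes an inventory-dependent signal to a myopic execution rule. To our knowledge, neither the frontier nor the optimality of such a separation has been established for books with a controlled microstructure.

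In this paper we establish both, for the long-run problem with one asset in a regenerative book satisfying the moment and compactness conditions (A1)–(A3) below. Let $H(p)$ be the best profit rate of a risk-neutral trader who values each share at $p$ above the reference price. Inventory plays no part in computing $H$. Let $r^*=\min H$, let $L$ be the Legendre transform of $H-r^*$, and let $\mathcal I(\Delta)$ be the least root mean square inventory compatible with the profit rate $r^*-\Delta$. If the risk-neutral optimum has no ties and generates inventory variance at rate $2s_0>0$, we prove that, as $\Delta\to0$,

$$
\mathcal I(\Delta)\sim s_0\,\inf\Big\{\operatorname{sd}(f):\ f \text{ a log-concave density},\ \int L(f'/f)\,f\le\Delta\Big\}.
$$

Theorem 3.3 gives a non-asymptotic version. If $H$ is flat or quadratic at its minimum, the risk-neutral policy fed with a linear reservation price attains this frontier asymptotically (Theorem 3.7).

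We then treat two special cases. In the symmetric model of [10], without ties, $\mathcal I(\Delta)=\kappa s_0/(\sqrt3\,\Delta)+O(1)$ with explicit $\kappa$ and $s_0$. Market orders affect only the $O(1)$ term when the taker fee is at least the maker rebate. In the queueing mechanism that [10] uses for calibration, with observed and continuously distributed queue sizes, $\mathcal I(\Delta)$ is of order $\Delta^{-1/2}$. Fitting Cox intensities to such a book therefore changes the exponent of the frontier.

The exponents have precedents. The first is that of no-trade bands under proportional costs [11]. The second is the square-root law for queues [5, 15], and Qu and Varma [15] interpret the loss of reward as a divergence between a law and its shift. Multipliers proportional to a backlog are also classical [13]. Our contribution is a sharp formula for general books, with a lower bound valid against every strategy.

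The main tool, Theorem 3.1, is a two-way comparison with a Brownian problem. The diffusion approximation of ergodic jump control in [1] allows state-dependent coefficients in several dimensions, but needs regularity, uniform ellipticity and uncontrolled volatility. We use translation invariance in dimension one instead, and obtain an exact intertwining that needs none of these conditions. The idea of making a signed measure positive by convolution with a wide density appears in [14].

Section 2 sets up the model. Section 3 proves the general results, and Section 4 treats the two special cases.

## 2 A regenerative market-making model

### 2.1 Cycles and tactics

Time is divided into *cycles*, at the start of which the book, including the market maker's resting orders, is in a fixed reference state. A *tactic* $a\in\mathcal A$ is a complete trading rule for one cycle. It may react to anything observed during the cycle, such as fills and ranks in the queues. It produces:

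- a duration $\tau$;
- a càdlàg process $(Z_t)_{0\le t\le\tau}$ of net purchases, with $Z_{0-}=0$ and $Z:=Z_\tau$;
- a gain $G$, net of fees, each trade being marked to a martingale reference price just after it occurs.

The book is *regenerative* if, given the past, the law $\mathbf P_a$ of these quantities depends only on the tactic used. We take $\mathcal A$ standard Borel and $a\mapsto\mathbf P_a$ measurable, so that the selections made below exist by the Jankov–von Neumann theorem. Set

$$
t_a=\mathbf E_a\tau,\qquad r_a=\frac{\mathbf E_aG}{t_a},\qquad \mu_a=\frac{\mathbf E_aZ}{t_a},\qquad v_a=\frac{\mathbf E_aZ^2}{2t_a}.
$$

We assume the following.

**(A1)** $0<\inf t_a\le\sup t_a<\infty$ and $\sup\mathbf E_a|G|<\infty$.

**(A2)** There is $\ell>0$ such that, for all $a$ and $n\ge1$,
$$
\mathbf E_a|Z|^{n+2}\le\tfrac12(n+2)!\,\ell^n\,\mathbf E_aZ^2,\qquad \mathbf E_a\int_0^\tau Z_t^2\,dt\le\ell^2t_a .
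$$

**(A3)** The set $\mathcal C=\{(r_a,\mu_a):a\in\mathcal A\}$ is compact and convex, and contains drifts $\mu_a$ of both signs.

Convexity amounts to allowing randomized tactics. Taking $n=1$ in (A2) gives $\mathbf E_aZ^2\le9\ell^2$, so $\mu_a$ and $v_a$ are bounded. Throughout, $C$ denotes a universal constant. The constants $c,c',\dots$ and those in $O(\cdot)$ may depend on the book.

**Lemma 2.1.** *Assume (A1) and $\sup\mathbf E_a\tau^2<\infty$. Suppose that for every tactic and every stopping time $S$, on $\{S\le\tau\}$,*
$$
\mathbf E_a\Big[\sup_{S\le t\le\tau}|Z_t-Z_{S-}|\ \Big|\ \mathcal F_S\Big]\le D .
$$
*Then (A2) holds with $\ell=CD\sup_a(\mathbf E_a\tau^2)^{1/4}t_a^{-1/2}$.*

*Proof.* Let $S_j$ be the first time at which $|Z_t|\ge4jD$, and $P_j=\mathbf P_a(S_j\le\tau)$. Markov's inequality gives $P_{j+1}\le P_j/4$. Jumps are at most $D$, so $|Z_{S_1-}|\ge3D$ and $\mathbf E_a[|Z|\mid\mathcal F_{S_1}]\ge2D$ on $\{S_1\le\tau\}$. Hence $\mathbf E_aZ^2\ge4D^2P_1$. Using $(j+1)^{n+2}\le(n+2)!\,e^{j+1}$,
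$$
\mathbf E_a|Z|^{n+2}\le(4D)^n\mathbf E_aZ^2+P_1\sum_{j\ge1}4^{1-j}\big(4(j+1)D\big)^{n+2}\le C(n+2)!\,(4D)^n\,\mathbf E_aZ^2 .
$$
Also $\mathbf E_a\sup_tZ_t^4\le CD^4$, and the Cauchy–Schwarz inequality gives the second part of (A2). ∎

The lemma covers, for instance, finite-state Markov books with a bounded traded volume per event and a reference state that is reached under every strategy.

### 2.2 The risk-neutral problem

For a *shadow price* $p\in\mathbb R$, define
$$
H(p)=\max_{a\in\mathcal A}\,(r_a+p\mu_a).
$$
A maximizer is called *$p$-optimal*. The function $H$ is convex and coercive. Put $r^*=\min H$ and $\bar H=H-r^*$. By convex duality,
$$
L(x):=\sup_p\big(px-\bar H(p)\big)=r^*-\max\{r:(r,x)\in\mathcal C\},\qquad L(0)=0, \tag{2.1}
$$
with $L=+\infty$ outside the range of drifts. Let $W(\Delta)$ be the length of the interval $\{\bar H\le\Delta\}$, and let $p_0$ be the midpoint of $\{\bar H=0\}$.

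Some results need an additional hypothesis, which will always be stated.

**(A4) No ties.** There is $s_0>0$ such that $r_{a_n}+p_0\mu_{a_n}\to r^*$ implies $\mu_{a_n}\to0$ and $v_{a_n}\to s_0$.

We say that $H$ is *flat* if $W(0)>0$. We say that it is *quadratic* if $\bar H(p)\sim\frac h2(p-p_0)^2$ as $p\to p_0$, for some $h>0$.

### 2.3 Trading strategies

A strategy $\alpha$ consists of a square-integrable initial position $Y_0$ and tactics $A_0,A_1,\dots$, each chosen from the past, possibly at random. Cycle $n$ starts at time $T_n$ with inventory $Y_n$ and yields the gain $G_n$. Write $Y(t)$ for the inventory at time $t$. The profit rate and the root mean square inventory are
$$
r(\alpha)=\liminf_{N\to\infty}\frac{\mathbf E\sum_{n<N}G_n}{\mathbf ET_N},\qquad
I(\alpha)^2=\limsup_{N\to\infty}\frac{\mathbf E\int_0^{T_N}Y(t)^2dt}{\mathbf ET_N}. \tag{2.2}
$$
The initial position is free because a one-time cost does not affect (2.2). Rounding it to a whole number of lots changes $I$ by at most half a lot.

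The *efficient frontier* and the penalized value are
$$
\mathcal I(\Delta)=\inf\{I(\alpha):r(\alpha)\ge r^*-\Delta\},\qquad J(\gamma)=\sup_\alpha\big(r(\alpha)-\gamma I(\alpha)^2\big).
$$
The latter is the long-run form of the mean criterion with quadratic inventory penalty in [10]. Theorem 3.1 shows that $I(\alpha)<\infty$ forces $r(\alpha)\le r^*$, so that
$$
J(\gamma)=r^*-\inf_{\Delta\ge0}\big(\Delta+\gamma\,\mathcal I(\Delta)^2\big). \tag{2.3}
$$

## 3 Optimal strategies

### 3.1 Reduction to a Brownian problem

We attach to each tactic a Brownian motion with drift $\mu_a$ and variance $2s_a$. If $Z=0$ a.s., set $s_a=0$. Otherwise let
$$
Q(z)=\frac{\mathbf E_a[e^{zZ}-1-zZ]}{z^2}=t_av_a\sum_{n\ge0}q_nz^n,\qquad q_0=1,\quad|q_n|\le\ell^n .
$$
The map $\theta\mapsto\theta Q(-\theta)$ is strictly increasing. Let $\theta_a\in[-\frac1{4\ell},\frac1{4\ell}]$ solve $\theta Q(-\theta)=\mathbf E_aZ$. If there is no solution in this interval, take the endpoint with the sign of $\mu_a$. Define
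$$
s_a=Q(-\theta_a)/t_a .
$$
When the equation is solvable, $\mathbf E_ae^{-\theta_aZ}=1$ and $\mu_a=\theta_as_a$. The cycle and the Brownian motion then have the same Lundberg exponent. In all cases $|s_a-v_a|\le\frac43\ell|\theta_a|v_a$ and $|\theta_a|s_a\le|\mu_a|$, whence
$$
\tfrac23v_a\le s_a\le\tfrac43v_a,\qquad|s_a-v_a|\le2\ell|\mu_a|. \tag{3.1}
$$

Let $\mathcal K=\{(r_a,\mu_a,s_a):a\in\mathcal A\}$, a bounded set. Call a random vector $(r,\mu,s,Y)$ *balanced* if $Y\in L^2$ and
$$
\mathbf E\big[\mu\,g(Y)+s\,g'(Y)\big]=0\qquad\text{for all }g\in C_b^1(\mathbb R). \tag{3.2}
$$
This is the stationarity equation of $dY=\mu\,dt+\sqrt{2s}\,dB$. It implies $\mathbf E\mu=0$. By Fourier inversion and approximation, it is equivalent to $\mathbf E[(i\xi\mu-\xi^2s)e^{i\xi Y}]=0$ for all real $\xi$.

**Theorem 3.1.** *Assume (A1) and (A2).*

1. *For every strategy with $I(\alpha)<\infty$ there is a balanced vector with $(r,\mu,s)\in\overline{\mathcal K}$, $\mathbf Er\ge r(\alpha)$ and $\|Y\|_2\le I(\alpha)+C\ell$.*
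2. *Let $A$ be a random tactic such that $(r_A,\mu_A,s_A,Y)$ is balanced. There is a stationary strategy, drawing $A_n$ from a law that depends only on $Y_n$, whose time frequencies of tactics are exactly the law of $A$. It satisfies $r(\alpha)=\mathbf Er_A$ and $I(\alpha)\le\|Y\|_2+C\ell$.*

*In particular, if $\mathcal K$ is closed, the least inventories in the book and in the Brownian problem differ by at most $C\ell$ at every profit level.*

The proof rests on one density that intertwines the two generators for all tactics at once. Write $\hat K(\xi)=\int e^{i\xi x}K(x)\,dx$ and
$$
b_a(\xi)=i\xi\mu_a-\xi^2s_a,\qquad w_a(\xi)=\big(\mathbf E_ae^{i\xi Z}-1\big)/t_a .
$$

**Lemma 3.2.** *There is a probability density $K$ with $\int x^2K\le C\ell^2$, and for each $a$ there are probability densities $K_a^\pm\le2K$, measurable in $a$, such that*
$$
\hat K_a^+\,b_a=\hat K\,w_a,\qquad \hat K_a^-\,w_a=\hat K\,b_a .
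$$

*Proof.* By scaling, take $\ell=1$.

*Step 1: the density.* Let $K_0$ be the normalized convolution of $(\sin x/x)^4$ with $e^{-|x|}$. It lies between two positive multiples of $(1+x^2)^{-2}$, and $\hat K_0$ is supported in $[-4,4]$. Choose a Schwartz function $\chi$ with $\hat\chi=1$ on $[-4,4]$, so that $K_0'=\chi'*K_0$. The inequality $1+x^2\le2(1+(x-y)^2)(1+y^2)$ gives $|\chi'|*K_0\le BK_0$ for a universal $B\ge4$. By iteration, $|K_0^{(n)}|\le B^nK_0$. Dilating $K_0$ by the factor $12B$ yields a density $K$ with
$$
|K^{(n)}|\le12^{-n}K\quad(n\ge0),\qquad\operatorname{supp}\hat K\subset[-\tfrac1{12},\tfrac1{12}].
$$

For a real power series $\varphi=\sum\varphi_nz^n$, put $\|\varphi\|=\sum|\varphi_n|12^{-n}$. This norm is submultiplicative. If $\varphi_0=1$ and $\|\varphi-1\|\le1$, then
$$
K_\varphi=\sum_n(-1)^n\varphi_nK^{(n)}
$$
lies between $0$ and $2K$, has integral one, and has Fourier transform $\varphi(i\xi)\hat K(\xi)$.

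*Step 2: the multiplier.* If $Z=0$ a.s., take $K_a^\pm=K$. Otherwise write $m=\mathbf E_aZ$, $\theta=\theta_a$ and $S=Q(-\theta)$. Then $\mathbf E_ae^{zZ}-1=(mz+Sz^2)\varphi(z)$, where
$$
\varphi(z)-1=\frac zS\cdot\frac{Q(z)-Q(-\theta)}{z+\theta}\cdot\frac{z+\theta}{z+m/S}.
$$
The first factor has norm at most $\frac1{12}\cdot\frac3{2t_av_a}$. The second has norm at most
$$
t_av_a\sum_{j,k\ge0}12^{-j}4^{-k}=\tfrac{16}{11}\,t_av_a .
$$
The third equals $1$ if $m=\theta S$. Otherwise $|m/S|>|\theta|=\frac14$, and its norm is at most $(\frac14+\frac1{12})/(\frac14-\frac1{12})=2$.

Thus $\|\varphi-1\|\le\frac4{11}$, and so $\|1/\varphi-1\|\le\frac47$. Take $K_a^+=K_\varphi$ and $K_a^-=K_{1/\varphi}$. ∎

*Proof of Theorem 3.1.* (1) Fix $N$, and let $(A,Y)$ have the time-weighted law
$$
\mathbf E\,\phi(A,Y)=\frac1{\mathbf ET_N}\sum_{n<N}\mathbf E\big[t_{A_n}\phi(A_n,Y_n)\big]. \tag{3.3}
$$
Then $\mathbf Er_A$ is the first ratio in (2.2). By (A2) and Minkowski's inequality, $\|Y\|_2$ is within $\ell$ of the square root of the second ratio.

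Given $(A,Y)$, draw $\eta$ from $K_A^+$, so that $\|\eta\|_2\le C\ell$. By Lemma 3.2 and telescoping,
$$
\mathbf E\big[b_A(\xi)e^{i\xi(Y+\eta)}\big]=\hat K(\xi)\,\mathbf E\big[w_A(\xi)e^{i\xi Y}\big]=\hat K(\xi)\,\frac{\mathbf Ee^{i\xi Y_N}-\mathbf Ee^{i\xi Y_0}}{\mathbf ET_N}.
$$
This tends to $0$ as $N\to\infty$. The laws of $(r_A,\mu_A,s_A,Y+\eta)$ are tight, and any limit point has the required properties.

(2) Given $(A,Y)$, draw $\eta$ from $K_A^-$ and put $Y'=Y+\eta$. Then
$$
\mathbf E\big[w_A(\xi)e^{i\xi Y'}\big]=\hat K(\xi)\,\mathbf E\big[b_A(\xi)e^{i\xi Y}\big]=0 .
$$
Let $\tilde{\mathbf P}$ have density proportional to $1/t_A$, and draw $Z$ from $\mathbf P_A$. The last identity says that $Y'+Z$ and $Y'$ have the same law under $\tilde{\mathbf P}$.

Start $Y_0$ from this law. Draw $A_n$ from the $\tilde{\mathbf P}$-conditional law of $A$ given $Y'=Y_n$. The sequence $(A_n,Y_n)$ is stationary, and its time-weighted law (3.3) is the original law of $(A,Y')$. Hence $r(\alpha)=\mathbf Er_A$ and $I(\alpha)\le\|Y'\|_2+\ell$. ∎

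### 3.2 The efficient frontier

For $\Delta>0$, define
$$
\Psi(\Delta)=\inf\Big\{\operatorname{sd}(f):\ f>0\text{ a log-concave density on }\mathbb R,\ \int L(f'/f)\,f\le\Delta\Big\}.
$$
This function depends on the book only through $H$.

Fix any $s_0>0$ and let $\bar s=\max(s_0,\sup s_a)$. Let $\omega=\omega(\Delta)$ be the supremum of $\mathbf E|s-s_0|$ over random $(r,\mu,s)\in\overline{\mathcal K}$ with $\mathbf E\mu=0$ and $\mathbf Er\ge r^*-\Delta$. Set
$$
\varepsilon(\Delta)=48\,\frac{\bar s\,\omega}{s_0^2}\Big(2+\log\frac{\bar s}\omega\Big),
$$
with $\varepsilon=0$ if $\omega=0$.

**Theorem 3.3.** *Assume (A1)–(A3). For every $\Delta>0$,*
$$
\big|\mathcal I(\Delta)-s_0\Psi(\Delta)\big|\le\varepsilon(\Delta)\,s_0\Psi(\Delta)+C\ell .
$$
*The upper bound on $\mathcal I$ holds even if only $p$-optimal tactics, $p\in\mathbb R$, may be used.*

We work in quantile coordinates. Let $U$ be uniform on $(0,1)$. Let $M$ be concave and Lipschitz on $[0,1]$, zero at the endpoints and positive inside. For bounded $g$, put
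$$
y_g(u)=\int_{1/2}^u\frac{g(x)}{M(x)}\,dx .
$$
The variable $y_1(U)$ has a positive density $f$, with $f(y_1(u))=M(u)$ and $(f'/f)(y_1(u))=M'(u)$. Thus $f$ is log-concave and
$$
\int L(f'/f)f=\int_0^1L(M'(u))\,du. \tag{3.4}
$$
Conversely, every $f$ admissible for $\Psi$ arises in this way up to translation, $M$ being $f$ composed with its quantile function.

If $s(\cdot)\ge0$ is bounded, then $\big(M'(U),s(U),y_s(U)+\text{const}\big)$ satisfies (3.2). Indeed, the expectation in (3.2) is the integral over $(0,1)$ of the derivative of $M\cdot g(y_s+\text{const})$.

**Lemma 3.4.** *If $0\le s(\cdot)\le\bar s$ and $\int_0^1|s-s_0|\le\omega$, then*
$$
\big|\operatorname{Var}y_s(U)-s_0^2\operatorname{Var}y_1(U)\big|\le\varepsilon\,s_0^2\operatorname{Var}y_1(U).
$$

*Proof.* Let $\bar M=\max M$. Concavity gives $M(u)\ge\bar Mu(1-u)$. Since $y_1'\ge1/\bar M$, we also have $\bar M^{-2}\le12\operatorname{Var}y_1(U)$. The difference to be bounded is
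$$
\operatorname{Cov}\big(y_{s-s_0}(U),y_{s+s_0}(U)\big)=\iint\frac{u\wedge x-ux}{M(u)M(x)}\,(s(u)-s_0)(s(x)+s_0)\,du\,dx .
$$
The kernel is nonnegative and at most
$$
\bar M^{-2}\Big(\frac1{u\vee x}+\frac1{(1-u)\vee(1-x)}\Big).
$$
Integrating in $x$ bounds the absolute value of the covariance by
$$
2\bar s\,\bar M^{-2}\int_0^1|s(u)-s_0|\Big(2+\log\frac1u+\log\frac1{1-u}\Big)du\le4\bar s\,\bar M^{-2}\,\omega\Big(2+\log\frac{\bar s}\omega\Big).
$$
The last step is a rearrangement, using $|s-s_0|\le\bar s$. ∎

*Proof of Theorem 3.3.* *Upper bound.* Let $f$ be admissible. Dilating it by a factor arbitrarily close to $1$ keeps it admissible, because $L$ is convex and $L(0)=0$. We may thus assume that $M'$ takes values in the interior of the range of drifts.

By (2.1), choose a tactic $a(u)$ with drift $M'(u)$ and profit rate $r^*-L(M'(u))$. It is $p$-optimal for $p\in\partial L(M'(u))$. Let $A=a(U)$ and $s(u)=s_{a(u)}$, and let $Y$ be $y_s(U)$ minus its mean.

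The resulting vector is balanced, and $\mathbf Er_A\ge r^*-\Delta$ by (3.4). Lemma 3.4 gives $\|Y\|_2\le(1+\varepsilon)s_0\operatorname{sd}(f)$. Now apply Theorem 3.1(2).

*Lower bound.* We may assume $\varepsilon<1$, which implies $\omega<s_0$. Let $r(\alpha)\ge r^*-\Delta$ and $I(\alpha)<\infty$, and take the balanced vector of Theorem 3.1(1). Testing (3.2) with $g(y)=-\int_y^\infty\psi$, for $\psi\in C_c(\mathbb R)$, gives
$$
\mathbf E[s;\,Y\in dy]=\mathbf E[\mu;\,Y\le y]\,dy. \tag{3.5}
$$
Since $\mathbf Es\ge s_0-\omega>0$, the drift $\mu$ is not a.s. zero. Let $M'$ be its decreasing rearrangement on $(0,1)$, with $M(0)=0$. Then $M$ is of the above type. By (2.1), $\int L(M')=\mathbf EL(\mu)\le\Delta$, so $\operatorname{sd}y_1(U)\ge\Psi(\Delta)$.

Let $F$ be the distribution function of $Y$. The rearrangement inequality gives $\mathbf E[\mu;Y\le y]\le M(F(y))$. Enlarging the probability space, write $Y=F^{-1}(U)$ and set $s(u)=\mathbf E[s\mid U=u]$.

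By (3.5), $s=0$ a.s. when $Y$ falls on an atom of its law. Off the atoms, $U=F(Y)$. Hence, for $u<u'$,
$$
y_s(u')-y_s(u)=\mathbf E\Big[\frac{s}{M(U)};\,u<U\le u'\Big]\le\int_{F^{-1}(u)}^{F^{-1}(u')}\frac{\mathbf E[\mu;Y\le y]}{M(F(y))}\,dy\le F^{-1}(u')-F^{-1}(u).
$$
It follows that $\operatorname{Var}Y\ge\operatorname{Var}y_s(U)$. Since $\int|s(u)-s_0|\,du\le\omega$, Lemma 3.4 gives $\|Y\|_2\ge(1-\varepsilon)s_0\Psi(\Delta)$. Finally, $I(\alpha)\ge\|Y\|_2-C\ell$. ∎

The function $\Psi$ can be read from the graph of $H$.

**Proposition 3.5.** *For all $\Delta>0$,*
$$
\frac{W(\Delta)}{4\sqrt3\,\Delta}\le\Psi(\Delta)\le\Big(1+\frac1e\Big)\frac{W(\Delta)}\Delta .
$$
*As $\Delta\to0$, $\Psi(\Delta)\sim W(0)/(\sqrt{12}\,\Delta)$ if $H$ is flat, and $\Psi(\Delta)\sim(2h\Delta)^{-1/2}$ if $H$ is quadratic.*

*Proof.* We use the fact that a log-concave density on $\mathbb R$ satisfies $1/\sqrt{12}\le\operatorname{sd}(f)\max f\le1$; see [6].

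*Lower bounds.* If $[p_-,p_+]=\{\bar H\le\eta\}$, then $L(x)\ge p_+x^+-p_-x^--\eta$. For admissible $f$ this gives $\Delta\ge W(\eta)\max f-\eta$. Hence
$$
\Psi(\Delta)\ge\frac{W(\eta)}{\sqrt{12}\,(\Delta+\eta)} .
$$
Take $\eta=\Delta$ for the general bound, and $\eta=0$ in the flat case.

In the quadratic case, let $f$ be admissible, centered, with variance $\sigma^2$. Use $L(x)\ge px-\bar H(p)$, with $p_0-p$ equal to $2\Delta y$ truncated at $\pm\eta$. Integration by parts and Chebyshev's inequality give
$$
\Delta\ge2\Delta\big(1-4\Delta^2\sigma^2/\eta^2\big)-2h_\eta\Delta^2\sigma^2,
$$
where $h_\eta\to h$ as $\eta\to0$. Thus $2\Delta\sigma^2(h_\eta+4\Delta/\eta^2)\ge1$. Let $\Delta\to0$ and then $\eta\to0$.

*Upper bounds.* For $k>0$, take $f(y)\propto\exp(-\bar H(p)/k)$ with $p=p_0-ky$. Then $f'/f=H'(p)$ a.e., and
$$
\int L(f'/f)f=\int\big(pH'(p)-\bar H(p)\big)f=k-\int\bar H(p)f. \tag{3.6}
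$$
With $k=\Delta$ this density is admissible. As $W$ is concave and nonnegative,
$$
\Delta\operatorname{sd}(f)\le\int e^{-\bar H(p)/\Delta}dp=\int_0^\infty e^{-t}W(t\Delta)\,dt\le W(\Delta)\int_0^\infty e^{-t}\max(1,t)\,dt .
$$
This proves the general bound.

In the flat case, the law of $p$ converges, with its moments, to the uniform law on $\{\bar H=0\}$. In the quadratic case, dominated convergence shows that $\operatorname{sd}(f)\sim(hk)^{-1/2}$ and that (3.6) is equivalent to $k/2$. Take $k=2(1-\eta)\Delta$ and let $\eta\to0$. ∎

**Corollary 3.6.** *Under (A1)–(A4), $\mathcal I(\Delta)\sim s_0\Psi(\Delta)$ as $\Delta\to0$. In particular, for small $\Delta$,*
$$
\tfrac17\,s_0W(\Delta)\le\Delta\,\mathcal I(\Delta)\le\tfrac75\,s_0W(\Delta).
$$
*If instead (A1)–(A3) hold and $H'(p_0-)<0<H'(p_0+)$, then $\mathcal I$ is bounded on $(0,\infty)$.*

*Proof.* The function $r^*-r-p_0\mu$ is nonnegative on $\overline{\mathcal K}$. By (A4) and (3.1), it vanishes only where $s=s_0$. Its mean is at most $\Delta$ in the definition of $\omega$, so compactness gives $\omega(\Delta)\to0$. Moreover (A4) implies $H'(p_0)=0$. Hence $W(\Delta)/\Delta\to\infty$, and the term $C\ell$ is negligible.

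In the last case $W(\Delta)=O(\Delta)$, and $\varepsilon$ is bounded. ∎

### 3.3 Linear skew

For $k>0$, let $\alpha_k$ start from $Y_0=0$ and use in cycle $n$ a $(p_0-kY_n)$-optimal tactic. The inventory enters only through this shift of the reference price.

**Theorem 3.7.** *Assume (A1)–(A4), and that $H$ is flat or quadratic. Let $\Delta_k=r^*-r(\alpha_k)$. As $k\to0$, we have $\Delta_k\to0$ and $I(\alpha_k)/\mathcal I(\Delta_k)\to1$.*

*Proof.* Replace $G$ by $G+p_0Z$, so that $p_0=0$. By (3.7) below, this does not change $r(\alpha_k)$. Write $r(y),\mu(y),v(y),t(y)$ for the coefficients of the tactic used at inventory $y$. Then $\mu(y)\in\partial H(-ky)$, so $y\mu(y)\le0$.

*Step 1: tails.* There are $b,m>0$ such that $|\mu(y)|\ge m$ for $|y|\ge b$, chosen as follows.

- In the quadratic case, $b=k^{-1/2}$ and $m=ck^{1/2}$.
- In the flat case, put $\kappa=W(0)/2$ and fix $\eta\in(0,\kappa)$. Take $b=(\kappa+\eta)/k$, with $m$ depending only on $\eta$.

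For small $\beta$, (A2) gives
$$
\mathbf E\cosh\beta(y+Z)-\cosh\beta y\le\beta\,t(y)\mu(y)\sinh\beta y+c'\beta^2\cosh\beta y .
$$
Take $\beta$ to be a sufficiently small multiple of $m$, and let $b'=\max(b,1/\beta)$. The right side is then at most $-c'\beta^2\cosh\beta y+2c'\beta^2\cosh\beta b'$ for all $y$. By induction,
$$
\sup_n\mathbf E\cosh\beta Y_n\le2\cosh\beta b'. \tag{3.7}
$$

*Step 2: identities.* Let $\langle\cdot\rangle$ denote a subsequential limit of the averages (3.3). All estimates below are uniform in the subsequence. For a polynomial $\phi$ of degree at most four, telescoping and Taylor's formula give
$$
\langle\mu\phi'(Y)+v\phi''(Y)\rangle=O\big(\langle|\phi'''(Y)|\rangle+|\phi''''|\big). \tag{3.8}
$$
In particular $\langle-Y\mu\rangle=\langle v\rangle$. Since $r^*-r(y)=-ky\mu(y)-\bar H(-ky)\ge0$, we obtain
$$
\langle r^*-r\rangle=k\langle v\rangle-\langle\bar H(-kY)\rangle=O(k). \tag{3.9}
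$$
By (A4), it follows that $\langle|v-s_0|\rangle\to0$.

*Step 3: the quadratic case.* By convexity, the subgradients of $H$ at $p$ are $hp(1+o(1))$ as $p\to0$. They are $O(|p|)$ everywhere. By (3.7), the moments of $\sqrt k\,Y$ are bounded. Thus $\langle-Y\mu\rangle=hk\langle Y^2\rangle+o(1)$. Therefore $\langle Y^2\rangle\sim s_0/(hk)$, and (3.9) gives $\Delta_k\sim ks_0/2$. Corollary 3.6 and Proposition 3.5 conclude this case.

*Step 4: the flat case.* Let $b_0=\kappa/k$, so that $\mu(y)=0$ for $|y|<b_0$. Taking $\phi'(y)=y(y^2-b_0^2)/3$ in (3.8) gives
$$
\big\langle v\,(Y^2-b_0^2/3)\big\rangle=\tfrac13\big\langle-Y\mu\,(Y^2-b_0^2)\big\rangle+o(b_0^2).
$$
By (3.7), the region $|Y|>(\kappa+2\eta)/k$ makes an exponentially small contribution to both sides. On its complement, $-Y\mu\ge0$ and $\langle-Y\mu\rangle=\langle v\rangle$ bound the first term on the right by $c\eta b_0^2$, with $c$ independent of $\eta$. The left side is $s_0(\langle Y^2\rangle-b_0^2/3)+o(b_0^2)$.

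Letting $k\to0$ and then $\eta\to0$, we find
$$
I(\alpha_k)\le(1+o(1))\frac{\kappa}{\sqrt3\,k}\sim\mathcal I(ks_0).
$$
By (3.9), $\Delta_k\le(1+o(1))ks_0$. Since $\mathcal I$ is nonincreasing and $I(\alpha_k)\ge\mathcal I(\Delta_k)$, the result follows. ∎

## 4 Two special cases

In both cases the spread is $i\delta$, with $i\in\{1,\dots,m\}$ and $m\ge2$. It is an irreducible Markov chain that changes value at a constant rate $\lambda$ and has stationary law $\pi$. Cycles begin when it enters the state $\delta$.

A limit order either joins the best quote ($q=0$) or, if $i\ge2$, improves it by one tick ($q=1$). With a rebate $\rho\ge0$, it earns per executed share
$$
e_i(q)=i\delta/2-q\delta+\rho .
$$

### 4.1 Cox executions

This is the model of [10], with symmetric intensities. On each side the market maker continuously chooses a quote $q$ and a volume in $[0,V_0]$. The order is filled at rate $\lambda_i(q)$, where $0<\lambda_i(0)<\lambda_i(1)$. She may also send any number of market orders. One of size $|x|\le\bar e$ costs $|x|(i\delta/2+\epsilon_1)+\epsilon_0$, with $\epsilon_0,\epsilon_1\ge0$.

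For $i\ge2$, let
$$
p_i=\frac{\delta\,\lambda_i(1)}{\lambda_i(1)-\lambda_i(0)}-\frac{i\delta}2-\rho .
$$
At shadow price $p$, improving the bid is better than joining exactly when $p>p_i$. We assume $p_i\ne0$ for all $i\ge2$. Then $\lambda_i(q)e_i(q)$ has a unique maximizer $q_i^*$, with intensity $\lambda_i^*$ and earning $e_i^*$. Set
$$
r^*=2V_0\sum_i\pi_i\lambda_i^*e_i^*,\qquad s_0=V_0^2\sum_i\pi_i\lambda_i^*,
$$
$$
\kappa=\min\Big\{\frac\delta2+\rho,\ \ \min_{i\ge2}|p_i|,\ \ \frac\delta2+\epsilon_1+\frac{\epsilon_0}{\bar e}\Big\}. \tag{4.1}
$$
The three entries are the costs per share of steering the inventory by withdrawing a quote, by changing its priority, and by crossing the spread.

**Theorem 4.1.** *In this model, as $\Delta\to0$ and $\gamma\to0$,*
$$
\mathcal I(\Delta)=\frac{\kappa s_0}{\sqrt3\,\Delta}+O(1),\qquad J(\gamma)=r^*-\Big(\frac{3\kappa s_0}2\Big)^{2/3}\gamma^{1/3}+O(\gamma^{2/3}).
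$$
*If $\epsilon_1+\epsilon_0/\bar e\ge\rho$, the same formulas hold when market orders are forbidden.*

*Proof.* *Upper bound.* Let the tactic $a_0$ quote $q_i^*$ with volume $V_0$ on both sides. Under it $(Z_t)$ is a martingale, so its coefficients $(r,\mu,s)$ are $(r^*,0,s_0)$. Let $a_+$ differ from $a_0$ in one respect, according to the entry that attains the minimum in (4.1):

- first entry: withdraw the ask when the spread is one tick;
- entry $|p_i|$: at spread $i\delta$, improve the bid if $p_i>0$, and join on the ask side if $p_i<0$;
- third entry: buy $\bar e$ shares at the start of the cycle.

In each case $a_+$ has a drift $\mu_1>0$ and the profit rate $r^*-\kappa\mu_1$. Let $a_-$ be its mirror image. These three tactics satisfy (A1) and (A2), since their traded volumes have exponential moments and $Z$ is nondegenerate.

Put $u_0=\Delta/(2\kappa\mu_1)$. Use $a_+$ for $U<u_0$, $a_-$ for $U>1-u_0$, and $a_0$ otherwise. The shortfall is $\Delta$, and $M(u)=\mu_1\min(u,u_0,1-u)$. The balanced inventory $y_s(u)$ equals $s_0(u-\frac12)/(\mu_1u_0)$ on $[u_0,1-u_0]$. It differs from this expression by $O(1+\log(u_0/u))$ for $u<u_0$, and symmetrically near $1$. Hence
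$$
\|y_s(U)\|_2=\frac{s_0}{\sqrt{12}\,\mu_1u_0}+O(1)=\frac{\kappa s_0}{\sqrt3\,\Delta}+O(1).
$$
Theorem 3.1(2) gives the upper bound. If $\epsilon_1+\epsilon_0/\bar e\ge\rho$, one of the first two entries attains the minimum, and no market order is needed.

*Lower bound.* Unlimited market orders violate (A2), so we argue directly. For $b\ge1$, let $\phi$ be even, with $\phi(0)=0$ and
$$
\phi''(y)=\frac{3\kappa}{2b}\Big(1-\frac{y^2}{b^2}\Big)^+ .
$$
Then $|\phi'|\le\kappa$, and $\phi''$ is Lipschitz with constant $\Lambda=3\kappa/b^2$. Consequently
$$
\kappa-|\phi'(y)|=\int_{|y|}^\infty\phi''\ge\frac{\phi''(y)^2}{2\Lambda}. \tag{4.2}
$$

Consider the affine functions of $p$ given by $\lambda_i^*(e_i^*+p)$ and, for $q\ne q_i^*$, by $\lambda_i^*(e_i^*+p)-\lambda_i(q)(e_i(q)+p)$. They are nonnegative on $[-\kappa,\kappa]$ and positive at $0$. Hence, for any quote $q$, volume $l\in[0,V_0]$ and $|p|\le\kappa$,
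$$
\lambda_i(q)\,l\,(e_i(q)+p)\le\lambda_i^*V_0(e_i^*+p)-c\,(\kappa-|p|)\,d,\qquad d=|\lambda_i(q)l^2-\lambda_i^*V_0^2| .
$$
Apply this with $p=-\phi'$ on the bid and $p=\phi'$ on the ask. By (4.2), $\frac12\phi''-c(\kappa-|\phi'|)\le\Lambda/(8c)$. Taylor's formula then bounds the limit-order drift of the cumulative gain minus $\phi(Y(t))$ by
$$
2V_0\lambda_i^*e_i^*-V_0^2\lambda_i^*\,\phi''(Y(t))+O(b^{-2}). \tag{4.3}
$$
Market orders cannot increase this process, since they cost at least $\kappa$ per share.

Now let $r(\alpha)\ge r^*-\Delta>0$ and $I(\alpha)<\infty$. The mean traded volume per unit time is $O(1)$, because limit orders earn at most $r^*$ on average and market orders cost at least $\delta/2$ per share. Let $R$ be the generator of the spread index $i(t)$, and solve $(R\zeta)_i=V_0^2\lambda_i^*-s_0$. Apply Dynkin's formula to the bounded process $\zeta_{i(t)}\phi''(Y(t))$. Trades change it by $O(b^{-2})$ per share. So, in the long-run average of (4.3), we may replace $V_0^2\lambda_i^*$ by $s_0$ at a cost $O(b^{-2})$.

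Cycles end at rate at most $\lambda$, so $\mathbf EY_N^2\le\lambda\,\mathbf E\int_0^{T_N}Y(t)^2dt=O(N)$. The boundary term $\mathbf E\phi(Y_N)/\mathbf ET_N$ therefore vanishes in the limit. We obtain
$$
\Delta\ge\frac{3\kappa s_0}{2b}\Big(1-\frac{I(\alpha)^2}{b^2}\Big)-O(b^{-2}).
$$
The choice $b=\kappa s_0/\Delta$ gives $I(\alpha)\ge b/\sqrt3-O(1)$.

The formula for $J$ follows from (2.3). ∎

**Remark 4.2.** Apply Theorem 3.7 to the mixtures of $a_0,a_+,a_-$. It shows that a deterministic band rule is asymptotically efficient as $b\to\infty$: use $a_0$ if $|Y_n|\le b$, $a_-$ if $Y_n>b$, and $a_+$ if $Y_n<-b$.

With the intensities estimated in [10], averaged over the two sides, and the fees used there, the three entries of (4.1) are about $0.66\delta$, $0.21\delta$ and $0.74\delta$. The cheapest way to steer the inventory is then to improve a quote when the spread is three ticks.

### 4.2 Price/time priority

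We now take as a model the queueing mechanism by which [10] estimates its intensities. Call *period* the time between two changes of the spread. At the start of a period, the market maker observes the queue sizes $V^b,V^a$ at the best quotes. On each side she abstains, joins or improves for that period, with one lot of size $V_0$. There are no market orders, and $\rho>0$.

Let $\vartheta$ be the market order volume that reaches a given side during the period. An improving order is filled if $\vartheta>V_0$. An order that joins a queue of size $V$ is filled if $\vartheta>V_0+V$.

Given the current spread $i\delta$, we assume that:

- the two queue sizes are i.i.d.;
- the two market volumes are exchangeable and independent of the queue sizes;
- these four variables are independent of the past and of the next spread.

Put $c_i=\mathbf P(\vartheta>V_0)$, assumed positive, and
$$
X=\mathbf P(\vartheta>V_0+V\mid V)/c_i .
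$$
This is the fill probability of joining relative to improving. We assume that $X$ has a continuous positive density $g_i$ on $[0,1]$.

Write $e_i=e_i(0)$. The *neutral rule* improves on a side when $X<1-\delta/e_i$ and $i\ge2$, and joins otherwise. Let $\zeta_i$ be its net purchase in a period with spread $i\delta$. Set
$$
s_0=\frac\lambda2\sum_i\pi_i\,\mathbf E\zeta_i^2,\qquad h=2\lambda V_0\,\delta^2\sum_{i\ge2}\frac{\pi_i\,c_i\,g_i(1-\delta/e_i)}{e_i^3}.
$$

**Theorem 4.3.** *In this model, as $\Delta\to0$ and $\gamma\to0$,*
$$
\mathcal I(\Delta)\sim\frac{s_0}{\sqrt{2h\Delta}},\qquad r^*-J(\gamma)\sim s_0\sqrt{2\gamma/h}.
$$
*The linear skew $\alpha_k$ is asymptotically efficient.*

*Proof.* The cycle length does not depend on the tactic, and (A1) is clear. At most $2V_0$ shares are traded per period, and the expected number of remaining periods in a cycle is bounded. Lemma 2.1 thus gives (A2).

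The pair $(r_a,\mu_a)$ depends on $a$ only through the average probabilities of the three choices, given the spread, the side and $X$. These probabilities range over a convex, weak-* compact set, on which the dependence is affine and continuous. This gives (A3).

Maximizing period by period,
$$
H(p)=\lambda V_0\sum_i\pi_ic_i\big[h_i(p)+h_i(-p)\big],\qquad h_i(p)=\mathbf E\max\big\{0,\ X(e_i+p),\ (e_i-\delta+p)1_{i\ge2}\big\}.
$$
For $|p|<\rho$, the function $h_1$ is affine. For $i\ge2$ and $x=1-\delta/(e_i+p)$, we have $h_i'(p)=\mathbf E[X;X>x]+\mathbf P(X<x)$. Hence
$$
h_i''(p)=g_i(x)\,\frac{\delta^2}{(e_i+p)^3}.
$$
So $H$ is even and quadratic, with $p_0=0$ and $H''(0)=h>0$.

It remains to check (A4). The quantity $t_a(r^*-r_a)$ is the expected sum, over the decisions of a cycle, of the loss relative to the neutral rule. Any other choice loses at least some $d_i(X)$, which is positive almost surely. The probability that $a$ ever departs from the neutral rule during the cycle is therefore at most
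$$
t_a(r^*-r_a)/\eta+\mathbf E\,\#\{\text{decisions with }d_i(X)\le\eta\}.
$$
The last term does not depend on $a$ and tends to $0$ with $\eta$. Thus $r_a\to r^*$ forces the law of $Z$ to converge in total variation to its law under the neutral rule. By (A2), its moments converge too.

Under the neutral rule, the net purchases of successive periods are martingale differences, by symmetry. Hence $\mu_a\to0$ and $v_a\to s_0$. Finally $s_0>0$, because the conditional fill probabilities on the two sides differ almost surely when $i=1$.

Corollary 3.6, Proposition 3.5, Theorem 3.7 and (2.3) complete the proof. ∎

**Remark 4.4.** On data from this book, the proxy estimators of [10] converge to $\lambda_i(0)=\lambda c_i\mathbf EX$ and $\lambda_i(1)=\lambda c_i$. The fitted Cox model has a maximal profit rate strictly below $r^*$, by Jensen's inequality applied to $h_i(0)$. Barring ties, Theorem 4.1 predicts that the inventory diverges as the profit approaches that lower rate. In the book that produced the data, the same profit is earned with a finite root mean square inventory.

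The cost of inventory aversion is also of order $\gamma^{1/2}$ rather than $\gamma^{1/3}$. The reason is that the queue size at which the market maker chooses to improve is a continuous control, although prices lie on a grid. Averaging the queue into an intensity removes this control.
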